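\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}

\title{Bounding the Number of Non-null Hypotheses by Comparing Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Brennan, Vinayak and
Jamieson on conservatively estimating the fraction of effect sizes above a
threshold. All of the difficulty in that theorem lies in the
Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant, which the
original proof quotes and which the theorem in turn implies. We obtain this
inequality by comparing the volumes of two cubes and applying Jensen's
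inequality once. What remains is the Chernoff bound for a single binomial
variable. The proof keeps every constant, and it needs no martingale, no
saddle point and no formula for the law of the Kolmogorov--Smirnov statistic.
\end{abstract}

\section{Introduction}\label{sec:intro}

An experiment can be too noisy to show which treatments work and still show
that many of them do. For example, a screen of ten thousand genes may produce
almost no significant Z-scores, and yet a histogram that leans visibly to the
right. \citet{bvj} turn this lean into a guarantee. They draw a confidence band
around the empirical CDF and report the smallest fraction of large effects
that is compatible with the band. Their main theorem says that this report is
rarely too high, and bounds the sample size needed for it to be close.

The proof of that theorem is brief only because it takes the band from
\citet{massart}, whose argument is long and technical. As we will see, the
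theorem is as strong as Massart's two-sided inequality. A simpler proof must
therefore answer the question \emph{``Why does a band around the whole CDF need
to be no wider than Hoeffding's interval at one point?''}

A first attempt is to bound each of the $n$ order statistics separately and
add the results. This loses a factor of $n$ in the failure probability. In
this note we average over the order statistics instead. The average selects a
single location, and the probability of crossing one edge of the band anywhere
is at most the Chernoff bound at that location.

\subsection{Problem Statement}

Let $(f_\mu)_{\mu\in\R}$ be a known, measurable family of distributions on
$\R$, and let $\nu_*$ be an unknown distribution of effect sizes.
Independently for $i=1,\dots,n$,
\begin{align*}
  \mu_i\sim\nu_*, \qquad X_i\sim f_{\mu_i},
\end{align*}
and only the $X_i$ are seen. The target, for all thresholds $\gamma\in\R$ at
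once, is $\zeta_{\nu_*}(\gamma)$, where
\begin{align*}
  \zeta_\nu(\gamma):=\nu\big((\gamma,\infty)\big).
\end{align*}
Nothing further is assumed about $f_\mu$ or $\nu_*$. In particular, the
observations may be discrete.

\subsection{Contributions}

\begin{itemize}
\item We prove Theorem 2.1 of \citet{bvj}, with its original hypotheses and
constants, in about a page (Section~\ref{sec:proof}). The tools are Jensen's
inequality and Taylor's theorem.
\item The main step is the one-sided Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality with the sharp constant, for every deviation
(Lemma~\ref{lem:cross}). The inequality is known. Our contribution is the
proof, and especially its averaging step.
\item As a supplement, we replace the long duality argument behind the
Gaussian estimation rate of \citet{bvj} by a computation with one interval
(Section~\ref{sec:estimation}). The main proof does not use this.
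\end{itemize}

\subsection{Related Work}\label{sec:related}

\textbf{Optimizing over a Confidence Band}
The estimator, the theorem, and the passage from the band to the theorem by the
triangle inequality are due to \citet{bvj}. We only streamline that passage.
Minimizing a functional over a Kolmogorov neighborhood appears earlier in
\citet{donoho}, and \citet{iw} develop the principle for mixing distributions
under the name $F$-localization.

\medskip\noindent\textbf{Exact Formulas}
\citet{smirnov} and \citet{bt} found the law of the one-sided
Kolmogorov--Smirnov statistic. Splitting a crossing event according to its
first or last crossing is classical in this subject, and so is reading such
probabilities as volumes (see \citealp{ps}). \citet{dkw} proved a tail bound
$Ce^{-2n\tau^2}$. \citet{massart} obtained the best constant through a delicate
comparison of the exact law with its Brownian bridge limit.

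\medskip\noindent\textbf{Short Proofs of the DKW Inequality}
Our argument builds on that of \citet{reeve}, who removed Massart's restriction
on the deviation in the one-sided bound and also proved a local version. If
$N(t)$ counts the uniform observations in $[0,t]$, Reeve shows that
$(1+\lambda)^{-n}(1+\lambda/t)^{N(t)}$ is a reverse martingale. He applies
Doob's inequality on dyadic grids and passes to the limit. He then needs one
$\lambda$ that is good for every $t$. This is the technical part of his proof:
a saddle point is constructed from concavity in $t$, two uses of an implicit
function theorem, and the intermediate value theorem. A lower bound on the
Bernoulli relative entropy completes the argument.

The weight $(1+\lambda/t)^{N(t)}$ is Reeve's idea, and our
Eqn~\eqref{eqn:volume} is what optional stopping would give for his martingale.
We depart from him in two ways. First, we read the weight as a ratio of
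volumes, which removes the filtration, the maximal inequality and the limits.
Second, we fix the location \emph{before} choosing $\lambda$, which removes the
saddle point problem altogether. Our last step is the calculation of
\citet{hoeffding}.

More recently, \citet{leboudec} has given an elementary proof, described in its
abstract as simpler and less technical than Reeve's. We were unable to consult
the text of that paper, so we cannot compare with it step by step. It has
priority for any step that the two arguments share.

\section{Estimating Effect Sizes}\label{sec:estimator}

Write $\widehat F_n$ for the empirical CDF of the $X_i$, and $F_\nu$ for the
CDF of $X$ when $\mu\sim\nu$ and $X\sim f_\mu$. For $\alpha\in(0,1)$, call a
distribution $\nu$ \emph{feasible} if
\begin{align*}
  \|\widehat F_n-F_\nu\|_\infty\le\tau_{\alpha,n}
  :=\sqrt{\frac{\log(2/\alpha)}{2n}}.
\end{align*}
The estimator of \citet{bvj} is
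\begin{align}
  \widehat\zeta_n(\gamma):=\inf\{\zeta_\nu(\gamma):\nu\text{ is feasible}\}.
  \label{eqn:estimator}
\end{align}
We use infima so that nothing depends on a minimum being attained, and we set
$\widehat\zeta_n\equiv1$ if no $\nu$ is feasible. The accuracy of the estimator
is governed by the separation
\begin{align*}
  d(\gamma,\varepsilon):=\inf\big\{\|F_\nu-F_{\nu_*}\|_\infty:
  \zeta_\nu(\gamma)\le\zeta_{\nu_*}(\gamma)-\varepsilon\big\}.
\end{align*}
Throughout, $D:=\|\widehat F_n-F_{\nu_*}\|_\infty$.

\subsection{Main Results}

\begin{theorem}[Brennan, Vinayak and Jamieson]\label{thm:main}
Let $\alpha,\delta\in(0,1)$. The estimator \eqref{eqn:estimator} satisfies
\begin{align*}
  \P\big(\exists\gamma:\widehat\zeta_n(\gamma)>\zeta_{\nu_*}(\gamma)\big)
  \le\alpha.
\end{align*}
Moreover, there is an event of probability at least $1-\delta$ on which
$\zeta_{\nu_*}(\gamma)-\widehat\zeta_n(\gamma)\le\varepsilon$ for every
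$\gamma\in\R$ and $\varepsilon\in(0,\zeta_{\nu_*}(\gamma)]$ such that
\begin{align}
  n\ge\frac{\log\left(\frac{4}{\alpha\delta}\right)}{d(\gamma,\varepsilon)^2}.
  \label{eqn:samples}
\end{align}
\end{theorem}

The next remark explains why we prove the DKW inequality rather than cite it.

\begin{remark}[The theorem contains the DKW inequality]
Given any CDF $F$, let $f_\mu$ have CDF $F$ for $\mu\le0$ and be the point mass
at $\log\mu$ for $\mu>0$. Let $\nu_*$ be the point mass at $0$. The empirical
distribution of the $e^{X_i}$ is feasible, and every $\nu$ has
$\|F_\nu-F\|_\infty\le\zeta_\nu(0)$. Hence
$\widehat\zeta_n(0)\ge D-\tau_{\alpha,n}$, while $\zeta_{\nu_*}(0)=0$. The
first claim of Theorem~\ref{thm:main} thus gives
$\P(D>\tau_{\alpha,n})\le\alpha$, which is Massart's two-sided inequality.
\end{remark}

\subsection{The Estimation Problem}\label{sec:estimation}

The main example in \citet{bvj} is the mixture of two Gaussians
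\begin{align}
  \nu_*=(1-\zeta_*)\delta_0+\zeta_*\delta_{\gamma_*},\qquad
  f_\mu=\mathcal N(\mu,\sigma^2), \label{eqn:twospikes}
\end{align}
where $\delta_x$ denotes a point mass. Their Corollary 2.1.2 gives the sample
size needed to recover more than half of $\zeta_*$. It follows from the case
$\varepsilon=\zeta_*/3$ below.

\begin{corollary}\label{cor:gauss}
In the model \eqref{eqn:twospikes}, let $0<\gamma_*\le\sigma$,
$0<\varepsilon\le\zeta_*$ and $\alpha=\delta$. Then
$\zeta_*-\varepsilon\le\widehat\zeta_n(0)\le\zeta_*$ with probability at least
$1-\delta$, provided that
\begin{align*}
  n\ge\frac{392\,\sigma^4\log(2/\delta)}{\varepsilon^2\gamma_*^4}.
\end{align*}
\end{corollary}

\noindent\textit{Proof Sketch.}
No effect size is more likely than $\gamma_*$ to produce an observation within
$\sigma$ of $\gamma_*$. A mixing distribution with too few positive effects
therefore gives this interval too little probability, which bounds
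$d(0,\varepsilon)$ from below. The full proof is in
Appendix~\ref{app:gauss}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:cross}
Let $U$ be uniform on $[0,1]^n$, with sorted coordinates
$U_{(1)}\le\dots\le U_{(n)}$. For every $\tau>0$,
\begin{align*}
  \beta:=\P\big(U_{(k)}\le\tfrac kn-\tau\text{ for some }1\le k\le n\big)
  \le e^{-2n\tau^2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $t_k=k/n-\tau$. For $u\in\R^n$, let $K(u)$ be the largest $k$ with
$u_{(k)}\le t_k$, or $0$ if there is none. Writing $K=K(U)$, we have
$\beta=\P(K\ge1)$, and $t_K>0$ almost surely on $\{K\ge1\}$. We may assume that
$\beta>0$.

\medskip\noindent\textbf{Enlarge the cube.}
Fix $k$ with $t_k>0$. We have $K(u)=k$ if and only if exactly $k$ coordinates
of $u$ are at most $t_k$ and, for each $k<j\le n$, fewer than $j-k$ of the
others are at most $t_j$. This does not depend on where the $k$ low coordinates
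lie below $t_k$. For $\lambda\ge0$, the part of $[-\lambda,1]^n$ on which
$K(u)=k$ therefore has volume $c_k(t_k+\lambda)^k$, with $c_k$ independent of
$\lambda$. Taking $\lambda=0$ shows that $c_k=\P(K=k)/t_k^k$. These parts are
disjoint, so
\begin{align}
  \sum_{k:\,t_k>0}\P(K=k)\Big(1+\frac{\lambda}{t_k}\Big)^{k}\le(1+\lambda)^n.
  \label{eqn:volume}
\end{align}

\noindent\textbf{Average over $k$.}
For $t>0$ and $x=1/(t+\tau)$,
\begin{align*}
  \Big(1+\frac\lambda t\Big)^{n(t+\tau)}
  =\exp\Big(n\int_0^\lambda\frac{t+\tau}{t+s}\,ds\Big)
  =\exp\Big(n\int_0^\lambda\frac{ds}{1+(s-\tau)x}\Big)=:h_\lambda(x).
\end{align*}
The last integrand is the reciprocal of a positive affine function of
$x\in(0,1/\tau)$. It is thus convex in $x$, and so is $h_\lambda$. The left
side of \eqref{eqn:volume} equals $\beta\,\E[h_\lambda(n/K)\mid K\ge1]$. Define
$p$ by
\begin{align*}
  \frac1{p+\tau}=\E\big[n/K\mid K\ge1\big]\in[1,1/\tau),
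\end{align*}
so that $0<p<1$. Jensen's inequality turns \eqref{eqn:volume} into
\begin{align}
  \beta\,\Big(1+\frac\lambda p\Big)^{n(p+\tau)}\le(1+\lambda)^n.
  \label{eqn:chernoff}
\end{align}

\noindent\textbf{Choose $\lambda$.}
Since $p$ does not depend on $\lambda$, we may take $\lambda=p(e^{4\tau}-1)$.
The function $\psi(\theta)=\log(1-p+pe^\theta)$ has $\psi(0)=0$, $\psi'(0)=p$
and $\psi''=\psi'(1-\psi')\le\frac14$, so $\psi(\theta)\le p\theta+\theta^2/8$.
Now \eqref{eqn:chernoff} gives
\[
  \tfrac1n\log\beta\le\psi(4\tau)-4\tau(p+\tau)\le2\tau^2-4\tau^2=-2\tau^2.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $X_i$ are iid with CDF $F_{\nu_*}$. Using the quantile function, we may
realize them so that $X_i\le x$ exactly when $U_i\le F_{\nu_*}(x)$. Then
\begin{align*}
  D\le\sup_{t\in[0,1]}\Big|\frac{\#\{i:U_i\le t\}}{n}-t\Big|
  =\max_{1\le k\le n}\max\Big\{\frac kn-U_{(k)},\;U_{(k)}-\frac{k-1}{n}\Big\}.
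\end{align*}
Applying Lemma~\ref{lem:cross} to $(U_i)$ and to $(1-U_i)$ gives
$\P(D\ge\tau)\le2e^{-2n\tau^2}$. The events
\begin{align*}
  A=\{D<\tau_{\alpha,n}\},\qquad B=\{D<\tau_{\delta,n}\}
\end{align*}
therefore have probabilities at least $1-\alpha$ and $1-\delta$.

On $A$, the distribution $\nu_*$ is feasible, so
$\widehat\zeta_n(\gamma)\le\zeta_{\nu_*}(\gamma)$ for every $\gamma$.

On $B$, for every feasible $\nu$ and every $(\gamma,\varepsilon)$ satisfying
\eqref{eqn:samples},
\begin{align*}
  \|F_\nu-F_{\nu_*}\|_\infty<\tau_{\alpha,n}+\tau_{\delta,n}
  \le\sqrt{2\tau_{\alpha,n}^2+2\tau_{\delta,n}^2}
  =\sqrt{\tfrac1n\log\tfrac{4}{\alpha\delta}}\le d(\gamma,\varepsilon).
\end{align*}
By the definition of $d$, this forces
$\zeta_\nu(\gamma)>\zeta_{\nu_*}(\gamma)-\varepsilon$. Taking the infimum over
feasible $\nu$ gives
$\widehat\zeta_n(\gamma)\ge\zeta_{\nu_*}(\gamma)-\varepsilon$, which also holds
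if no $\nu$ is feasible.
\end{proof}

\section{Discussion and Future Work}

The proof is short because of the order of its choices. If $\lambda$ is chosen
first, it has to serve every possible crossing location, and this is a minimax
problem. Here the law of the last crossing supplies one location $p$, through
the harmonic mean of $K/n$, and $\lambda$ only has to serve that location. The
value of $p$ is never computed.

This also answers the question in Section~\ref{sec:intro}. With
$\lambda=p(e^\theta-1)$, Eqn~\eqref{eqn:chernoff} reads
\begin{align*}
  \beta\le\E\big[e^{\theta(Y-n(p+\tau))}\big]
  \quad\text{for all }\theta\ge0,\qquad Y\sim\mathrm{Bin}(n,p),
\end{align*}
and the right side is exactly the Chernoff bound for a deviation of $\tau$ at
the single point $p$.

\citet{bvj} suggest bands of varying width as a way to gain power when effects
are rare. The volume inequality \eqref{eqn:volume} holds for any boundary
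$t_1\le\dots\le t_n\le1$, but our averaging step uses the fact that the
boundary is a line. We leave open which curved boundaries admit a similar step.

\appendix

\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

\begin{proof}
By rescaling we may take $\sigma=1$. Let $\Phi$ and $\phi$ be the standard
normal CDF and density, and put
\begin{align*}
  g(\mu)=\Phi(\gamma_*+1-\mu)-\Phi(\gamma_*-1-\mu),\qquad
  \Delta=g(\gamma_*)-g(0).
\end{align*}
The function $g$ increases up to $\gamma_*$ and decreases afterwards, so
$g(\mu)\le g(0)+\Delta\mathbf 1\{\mu>0\}$, with equality at $0$ and at
$\gamma_*$. Also $\int g\,d\nu=F_\nu(\gamma_*+1)-F_\nu(\gamma_*-1)$. Whenever
$\zeta_\nu(0)\le\zeta_*-\varepsilon$, it follows that
\begin{align*}
  2\|F_\nu-F_{\nu_*}\|_\infty\ge\int g\,d\nu_*-\int g\,d\nu\ge\varepsilon\Delta.
\end{align*}
Since $\gamma_*\le1$ and $\sinh u\ge u$ for $u\ge0$,
\begin{align*}
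  \Delta=\int_0^{\gamma_*}\big(\phi(1-u)-\phi(1+u)\big)\,du
  =\int_0^{\gamma_*}\frac{2e^{-(1+u^2)/2}\sinh u}{\sqrt{2\pi}}\,du
  \ge\frac{\gamma_*^2}{e\sqrt{2\pi}}\ge\frac{\gamma_*^2}{7}.
\end{align*}
Thus $d(0,\varepsilon)\ge\varepsilon\gamma_*^2/14$. As
$\log(4/\delta^2)=2\log(2/\delta)$ and $2\cdot14^2=392$, the hypothesis on $n$
implies \eqref{eqn:samples}. When $\alpha=\delta$, the events $A$ and $B$ of
Section~\ref{sec:proof} coincide, so both conclusions of
Theorem~\ref{thm:main} hold together with probability at least $1-\delta$.
\end{proof}

\end{document}
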